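# On the Direction of the Optimal Weight Vector for Gaussian Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Feuer and Cristi that, for zero-mean jointly Gaussian data, the weights minimizing a nonlinear tracking cost are a multiple of the Wiener solution. Their argument leaves out a degenerate case, in which we show that the conclusion can be false. Outside that case we prove the theorem, for a nonzero Wiener solution, by matching two second moments. The proof uses no transform, derivative, or convexity. A brief calculation then recovers their stationarity equation and scaling factor for every exponentially bounded cost. For costs that decrease as the output moves toward the training signal, no exception is needed.**

## I. Introduction

A linear combiner forms an output $y$ from $N$ Gaussian inputs, and a cost $f(y,d)$ compares it with a training signal $d$. Theorem 1 of Feuer and Cristi [1] states that, for exponentially bounded $f$, a weight vector minimizing the mean cost is collinear with the Wiener solution. Their proof derives a stationarity equation with two scalar coefficients, $\alpha_1$ and $\alpha_2$, and yields nothing when both vanish. Case 4 below shows that the printed statement can then fail. The theorem to be proved is therefore that an optimal vector is collinear with the Wiener solution *unless $\alpha_1=\alpha_2=0$*. We prove this for the whole class of costs in [1].

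Earlier arguments are mainly of two kinds. The first differentiates the mean cost with respect to the weights or the covariance. This is done in [1] by Fourier inversion, following Price [2], and in [3], for smooth generalized linear costs, by Stein's lemma, following Brillinger [4]. The second kind, due to Li and Duan [5] and used recently in [6], combines conditioning with Jensen's inequality. It requires convexity in $y$, which excludes the squared error of a sigmoidal perceptron. The case of symmetric monotone functions of the error goes back to Sherman [7].

Our starting point, that the mean cost depends only on second moments, is standard. The closest use of it is by Şimşek *et al.* [8, Sec. 4]. For a neuron with squared error, they observe that a nontrivial critical point either lies on the boundary of the set of attainable correlations or makes the derivatives in the correlations vanish. They evaluate those derivatives by Stein's lemma.

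The step that shortens the argument here is to perturb the output signal itself. *If the weights are not collinear with the Wiener solution, the effect of adding a little of $d$ to $y$ can be reproduced exactly by changing the weights.* Such weights cannot be optimal if adding a little of $d$ would help.

## II. The Main Result

Let $X\in\mathbb R^N$ and $d$ be zero-mean and jointly Gaussian, and write

$$R=E\{XX^T\},\qquad P=E\{dX\},\qquad R_d=E\{d^2\}.$$

We assume that $R$ is invertible and $P\ne0$; the case $P=0$ is discussed after Theorem 2. The Wiener solution is $W_0=R^{-1}P$, and we put $\beta=P^TR^{-1}P>0$. A weight vector $W$ has output $y=W^TX$ and mean cost

$$J(W)=E\{f(y,d)\}.$$

Here $f$ is a real Borel function that is either bounded below or *exponentially bounded*, meaning $|f(y,d)|\le Ce^{k(|y|+|d|)}$. This assumption serves in Theorem 1 only to make the expectations exist. We call $W$ *optimal* if it minimizes $J$ and $J(W)$ is finite.

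For a given $W$, define

$$K(a,b)=E\{f(ay+bd,\,d)\}. \tag{1}$$

We call $W$ *degenerate* if $K$ has a local minimum at $(1,0)$. In words, no small linear correction of the output lowers the cost, even a correction that uses the training signal.

*Theorem 1:* An optimal $W$ that is not degenerate has the form

$$W=\alpha R^{-1}P \tag{2}$$

for some scalar $\alpha$.

*Proof:* Write $W=\alpha W_0+V$ with $\alpha=P^TW/\beta$, so that $P^TV=W_0^TRV=0$. Suppose $V\ne0$. The output of the weight vector $\lambda W_0+\mu V$ has covariance $c$ with $d$ and variance $s$, where

$$c=\lambda\beta,\qquad s=\lambda^2\beta+\mu^2V^TRV. \tag{3}$$

By choosing $\lambda$ and then $\mu$, we obtain every pair $(s,c)$ with

$$s>c^2/\beta. \tag{4}$$

The moments of $y$ satisfy (4), as we see by taking $\lambda=\alpha$ and $\mu=1$. By continuity, so do those of $ay+bd$ for $(a,b)$ near $(1,0)$. Second moments determine the law of a zero-mean Gaussian pair, so $(ay+bd,d)$ has the law of $(W'^TX,d)$ for some $W'$. Hence

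$$K(a,b)=J(W')\ge J(W)=K(1,0),$$

and $W$ is degenerate. □

We next express this result in the terms of [1]. From now on $s=E\{y^2\}$ and $c=E\{yd\}$, and

$$r=\begin{bmatrix}s&c\\c&R_d\end{bmatrix}.$$

Since $R_d-\beta=E\{(d-W_0^TX)^2\}\ge0$, inequality (4) implies $\det r>0$. Thus *if $r$ is singular, (2) holds automatically*. Otherwise $(y,d)$ has a positive density $p$, and the coefficients of [1] are

$$\alpha_1=\iint f\,p_{yy},\qquad \alpha_2=\iint f\,p_{yd}.$$

Subscripts on $p$ denote partial derivatives, and the integrals are over the $(y,d)$ plane.

*Theorem 2:* Let $f$ be exponentially bounded, and let $W$ be optimal with $r$ nonsingular. Then either $\alpha_1=\alpha_2=0$, or $\alpha_1\neq0$ and (2) holds with $\alpha=-\alpha_2/\alpha_1$. In both cases

$$\alpha_1RW+\alpha_2P=0. \tag{5}$$

*Proof:* For $a>0$, the pair in (1) has density $a^{-1}p((y-bd)/a,d)$. Near $(1,0)$, its derivatives in $a$ and $b$ are bounded by a fixed multiple of $e^{-\epsilon(y^2+d^2)}$ for some $\epsilon>0$, so we may differentiate under the integral. The Gaussian density satisfies $-[y,d]^Tp=r[p_y,p_d]^T$, and therefore

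$$\nabla K(1,0)=-\iint f\,\frac{\partial}{\partial y}\left(\begin{bmatrix}y\\d\end{bmatrix}p\right)=r\begin{bmatrix}\alpha_1\\\alpha_2\end{bmatrix}. \tag{6}$$

If $(\alpha_1,\alpha_2)\ne(0,0)$, this gradient is nonzero. Then $W$ is not degenerate, and Theorem 1 gives (2).

For the scaling factor, note that $K(a,0)=J(aW)$ is least at $a=1$. The first row of (6) gives

$$0=s\alpha_1+c\alpha_2=\alpha\beta(\alpha\alpha_1+\alpha_2).$$

Since $r$ is nonsingular, $\alpha\ne0$. Hence $\alpha_2=-\alpha\alpha_1$, which also forces $\alpha_1\ne0$. Equation (5) follows. □

Equation (5) and the value of $\alpha$ are equations (16) and (17) of [1]. Nothing was lost by assuming $P\ne0$. If $P=0$ and $r$ is nonsingular, (6) still holds and its first row gives $s\alpha_1=0$ at an optimum. So (5) remains true, and the case $\alpha_1\ne0$, from which [1] deduces collinearity, does not arise.

For a cost that rewards tracking, Theorem 1 applies without any calculation.

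*Corollary 1:* Suppose that for each $0<t<1$,

$$f(ty+(1-t)d,\,d)\le f(y,d)\qquad\text{for all } y,d, \tag{7}$$

with strict inequality on a set of positive area. Then every optimal $W$ has the form (2).

*Proof:* We may assume that $r$ is nonsingular. Then $p>0$, so $K(t,1-t)<K(1,0)$ for all $0<t<1$. Thus $W$ is not degenerate. □

The first three cases below include all the worked examples of [1]. The fourth shows that an exception is needed for general $f$.

*Case 1.* $f(y,d)=\phi(g(d)-g(y))$, where $g$ is nondecreasing and nonconstant, and $\phi\ge0$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.

Put $y_t=ty+(1-t)d$. Since $g(y_t)$ lies between $g(d)$ and $g(y)$, (7) holds. Choose $\ell$ strictly between two values of $g$, and let $x_0=\sup\{x:g(x)\le\ell\}$. On the nonempty open set where $y_t<x_0<y$, we have $g(y_t)\le\ell<g(y)$, so (7) is strict there. By Corollary 1, every optimal vector has the form (2).

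This covers the absolute, squared, and fourth-power errors. It also covers perceptrons in which $g$ is a hard limiter, a quantizer, a sigmoid, or an odd power.

*Case 2.* $f(y,d)=[g_1(d)-g_2(y)]^2$, where $g_1$ and $g_2$ are nondecreasing, nonconstant, and exponentially bounded.

Suppose $r$ is nonsingular. The terms $g_1(d)^2$ and $g_2(y)^2$ contribute nothing to $\alpha_2$, because $p_{yd}$ integrates to zero in either variable. Integrating the cross term by parts in each variable gives the Stieltjes integral

$$\alpha_2=-2\iint p(y,d)\,\mathrm dg_2(y)\,\mathrm dg_1(d)<0.$$

By Theorem 2, every optimal vector has the form (2).

*Case 3.* $f(y,d)=(d^n-y^n)^2$, with $n\ge2$ even.

By Isserlis' formula [9], the mean of a product of zero-mean jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the paired covariances. Hence

$$E\{y^nd^n\}=\sum_{j=0}^{n/2}m_j\,c^{2j}(sR_d)^{n/2-j}$$

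with positive integers $m_j$. At fixed $s$, the cost $J$ is therefore strictly decreasing in $c^2$. A vector not of the form (2) has $c^2<\beta s$ by (4). It is beaten by $\sqrt{s/\beta}\,W_0$, which has the same $s$ and has $c^2=\beta s$. Again every optimal vector has the form (2).

*Case 4.* $f(y,d)=[g_1(d)-g_2(y)]^2$, with $g_1(x)=4-x^2$ and $g_2(x)=x^2$.

Let $x_1,x_2,\nu$ be independent standard Gaussian variables, and take $X=[x_1,x_2]^T$ and $d=(x_1+\sqrt3\,\nu)/2$. Then $R=I$, $R_d=1$, and $W_0=[1/2,0]^T$. From $E\{y^4\}=3s^2$ and $E\{y^2d^2\}=s+2c^2$ we obtain

$$J(W)=8+3(s-1)^2+4c^2,\qquad s=w_1^2+w_2^2,\quad c=w_1/2.$$

The optimal vectors are exactly $[0,\pm1]^T$, and both are orthogonal to the Wiener solution. The cost is a polynomial of the perceptron form considered in [1], so Theorem 1 of [1] cannot hold without an exception.

## III. Conclusion

For zero-mean Gaussian data with a nonzero Wiener solution, an output produced by noncollinear weights can be mixed slightly with the training signal, and other weights will reproduce the resulting joint law. An optimal vector is therefore either a scaled Wiener solution or degenerate. For exponentially bounded costs, this gives the result established in [1], including its scaling factor. The exception cannot be dropped for arbitrary costs, but it is unnecessary for those of Corollary 1 and Cases 1–3.
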